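\documentclass[11pt,oneside]{article}
\usepackage[top=1in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avT}[1]{\langle #1\rangle_{T}}
\newcommand{\avN}[1]{\langle #1\rangle_{N}}
\newcommand{\avNT}[1]{\langle #1\rangle_{NT}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{A Short Proof of the Limit Theorem for the Common Correlated Effects Estimator in Nonlinear Panels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Chen and Zhang (2023), which describes the limit distribution and the two asymptotic biases of the common correlated effects (CCE) estimator in nonlinear panels with interactive fixed effects. The first order conditions are combined before they are expanded. One Taylor expansion then produces both biases, and no preliminary convergence rate for the coefficients is needed. Serial dependence is handled by the classical covariance inequality alone, and the dependence between the estimated factors and the individual data by one second moment calculation. The proof does not use concavity of the likelihood and needs only slightly more than two moments of the envelope of its derivatives.
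\end{abstract}

\section{Introduction}

Estimating one fixed effect per individual generally biases the estimator of the common coefficients in a nonlinear panel model \citep{neymanscott}. When the number of periods $T$ is of the same order as the number of individuals $N$, the estimator is asymptotically normal but is not centered at the truth. The shift was characterized by \cite{li}, \cite{hahnnewey} and \cite{hahnkuer} for individual effects, and by \cite{fvw16} for individual and time effects.

For \textit{interactive fixed effects}, the literature offers two estimation strategies. One maximizes the objective function over coefficients, factors and loadings together; see \cite{bai} for linear models, \cite{cfw} for nonlinear models, and \cite{xu} for bootstrap inference. The other, due to \cite{pesaran}, recovers the factors from cross-sectional averages. This CCE strategy was taken to binary choice with heterogeneous coefficients by \cite{boneva}, and to quantile regression by \cite{chen22}.

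\citet[CZ hereafter]{cz} developed the CCE estimator for smooth nonlinear models with homogeneous coefficients. Their main result, Theorem 1, states that it is asymptotically normal at the rate $\sqrt{NT}$, with a bias of order $1/T$ from the loadings and a bias of order $1/N$ from the factors. Theirs is the only earlier proof that we know of. It expands the two sets of first order conditions separately, substitutes one expansion into the other, and analyzes the nine resulting terms while passing rates back and forth between the coefficients and the loadings. Its eleven lemmas use Rosenthal-type inequalities from \cite{rio} and a bound from \cite{bradley} on the mixing coefficients of the whole cross section, a bound that grows with $N$.

This paper proves the same theorem with four short lemmas and a Taylor expansion (see Table 1). There are three sources of simplification.

First, we expand one exact estimating equation, whose expected derivative in the loadings is zero. The error in the coefficients is carried along as an unknown and absorbed in the last step, so rates never have to be refined.

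Second, we never consider the mixing properties of cross-sectional averages. For two different individuals, the second moment of a time average of products factorizes. This observation (Lemma 2) shows that the errors in the factors and in the loadings do not interact, and it also evaluates the $1/N$ bias.

Third, moment inequalities of higher order are replaced by uniform integrability of squared normalized sums (Lemma 1). This one property gives the uniform laws of large numbers, the convergence of the $1/T$ bias, and the Lindeberg condition.

\begin{table}[ht]
\centering
\caption{The Two Proofs of Theorem 1}
\medskip
\begin{tabular}{lll}
\toprule
Task & CZ & This paper\\
\midrule
Bounds for mixing sums & Lemmas 1--3 & Lemma 1\\
Products with the factor error & Parts of Lemmas 5--7 and 9--11 & Lemma 2\\
Consistency & Proposition 1 and Lemma 4 & Lemma 3\\
Rates and linearization & Lemmas 5--7 & Lemma 4\\
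Bias terms & Lemmas 5 and 8--11 & Expansion \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The estimating equation is the orthogonal score of \cite{neyman59}, evaluated at the estimated factors. Such scores are used for panels by \cite{li} and \cite{hahnnewey}; \cite{fvw18} use the equivalent reparametrization in a heuristic derivation of the two-way bias, and \cite{bjw} study higher order versions. Our consistency argument is the standard one, found in Hahn and Newey and in CZ. Lemma 1 combines the truncation argument of \cite{ibragimov} with the fourth moment calculation in \citet[Section 27]{billingsley}. Lemma 2 separates diagonal from off-diagonal terms as in \cite{hoeffding}, and CZ make a related variance calculation in Step 3 of their Lemma 5. The contribution here is to show that these elementary tools suffice for the whole theorem.

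Section 2 recalls the model and the estimator, Section 3 states the theorem, and Section 4 concludes. The complete proof is in the appendix.

\section{The Model and the CCE Estimator}

We write $\avT{\cdot}=T^{-1}\sum_{t=1}^T(\cdot)$ and $\avN{\cdot}=N^{-1}\sum_{i=1}^N(\cdot)$, and $\avNT{\cdot}$ for the average over both indices.

\subsection{The Model}

The data are $(y_{it},x_{it})\in\R\times\R^k$ for $i\le N$ and $t\le T$. As in CZ, the analysis is conditional on the true loadings $\lambda_{0i}\in\R^r$ and factors $f_{0t}\in\R^r$, which are therefore nonrandom. Given $x_{it}$, the outcome has density $L(\cdot\,,\beta_0'x_{it}+c_{0,it})$, where $c_{0,it}=\lambda_{0i}'f_{0t}$ and $L(\cdot\,,z)$ is a known family of densities. Logit and probit are the leading examples. Put
\[
l_{it}(\beta,c)=\log L(y_{it},\beta'x_{it}+c),\qquad \bar l_{it}(\beta,c)=\E[l_{it}(\beta,c)],
\]
and let $l^{(j)}_{it}(\beta,c)$ be the $j$th derivative in $c$. Omitted arguments are $(\beta_0,c_{0,it})$.

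\subsection{The CCE Estimator}

The regressors satisfy $x_{it}=\Gamma_if_{0t}+e_{it}$ with nonrandom $k\times r$ matrices $\Gamma_i$, and $r$ is known. Let $\bar x_t=\avN{x_{it}}$, $\bar e_t=\avN{e_{it}}$ and $\bar\Gamma=\avN{\Gamma_i}$. The assumptions are numbered as in CZ.

\begin{ass}
$\bar\Gamma$ converges to a matrix $\Gamma_0$ of rank $r$.
\end{ass}

\begin{ass}
The $f_{0t}$ are uniformly bounded, $\avT{f_{0t}f_{0t}'}$ converges to a nonsingular matrix $\Sigma_{f_0}$, and $\E[e_{it}]=0$.
\end{ass}

\begin{ass}
Each nonzero eigenvalue of $\Gamma_0\Sigma_{f_0}\Gamma_0'$ is simple.
\end{ass}

Let the columns of $\Psi_0$ and $\hat\Psi$ be orthonormal eigenvectors for the $r$ largest eigenvalues, in decreasing order, of $\Gamma_0\Sigma_{f_0}\Gamma_0'$ and $\avT{\bar x_t\bar x_t'}$ respectively. As usual, the signs of corresponding columns are aligned. The estimator of CZ is
\[
\hat f_t=\hat\Psi'\bar x_t,\qquad
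(\hat\beta,\hat\lambda_1,\dots,\hat\lambda_N)\in\argmax_{\beta\in\mathcal B,\ \lambda_i\in\mathcal A}\ \avNT{l_{it}(\beta,\lambda_i'\hat f_t)}.
\]
The matrix $H_0=\Psi_0'\Gamma_0$ is invertible because $\Psi_0$ and $\Gamma_0$ have the same column space. Set
\[
\Upsilon_0=H_0^{-1}\Psi_0',\qquad \tilde f_{0t}=H_0f_{0t},\qquad \tilde\lambda_{0i}=(H_0')^{-1}\lambda_{0i}.
\]

\section{Asymptotic Results}

Let $\mathcal F$ be a compact set containing every $\tilde f_{0t}$, and let $\mathcal C$ be a compact interval whose interior contains $\{\lambda'f:\lambda\in\mathcal A,\ f\in\mathcal F\}$. Define
\[
A_i=\avT{\E[l^{(2)}_{it}]f_{0t}f_{0t}'},\qquad
B_i=\avT{\E[l^{(2)}_{it}x_{it}]f_{0t}'},\qquad
\Pi_i=B_iA_i^{-1},\qquad
\dot x_{it}=x_{it}-\Pi_if_{0t}.
\]

\begin{ass}
There are $q>2$ and $M_{it}=M(y_{it},x_{it})$ such that $\E[M_{it}^q]+\E\|x_{it}\|^q$ is uniformly bounded, and the following hold.\\
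(i) The series $\{(y_{it},x_{it})\}_{t\le T}$ are independent across $i$. Their strong mixing coefficients satisfy $\alpha_i(j)\le C\alpha^j$ for constants $C$ and $\alpha\in(0,1)$.\\
(ii) $\mathcal B$ and $\mathcal A$ are compact, $\beta_0$ is interior to $\mathcal B$, and the $\tilde\lambda_{0i}$ lie in $\mathcal A$ and are bounded away from its boundary.\\
(iii) For each $\epsilon>0$ there is $\eta(\epsilon)>0$ such that
$\avT{\bar l_{it}(\beta_0,c_{0,it})-\bar l_{it}(\beta,\lambda'\tilde f_{0t})}\ge\eta(\epsilon)$
for all $i$ and all $(\beta,\lambda)\in\mathcal B\times\mathcal A$ at distance at least $\epsilon$ from $(\beta_0,\tilde\lambda_{0i})$.\\
(iv) For $\beta$ in the convex hull of $\mathcal B$, $c\in\mathcal C$, $1\le j\le4$ and $0\le m\le3$, both $|l_{it}(\beta,c)|$ and $|l^{(j)}_{it}(\beta,c)|\,\|x_{it}\|^m$ are at most $M_{it}$.\\
(v) $N/T\to\kappa^2$, where $0<\kappa<\infty$.\\
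(vi) $\avNT{\E[l^{(2)}_{it}\dot x_{it}\dot x_{it}']}$ converges to a nonsingular matrix $\Delta$.\\
(vii) $\max_i\|A_i^{-1}\|=O(1)$.
\end{ass}

Let $\pi_{i,j}'$ be the $j$th row of $\Pi_i$. The limit distribution involves the matrices
\begin{align*}
C_t&=\avN{\E[l^{(2)}_{it}\dot x_{it}]\lambda_{0i}'},&
D_{t,j}&=\avN{\E[l^{(2)}_{it}]\lambda_{0i}\pi_{i,j}'},\\
G_{t,j}&=\avN{\E[l^{(3)}_{it}\dot x_{it,j}]\lambda_{0i}\lambda_{0i}'},&
Q_i&=\frac1T\sum_{t,s=1}^T\E[l^{(1)}_{it}l^{(1)}_{is}]f_{0t}f_{0s}',
\end{align*}
and the vectors $w_{it}=l^{(1)}_{it}\dot x_{it}+C_t\Upsilon_0e_{it}$.

\begin{ass}
As $N,T\to\infty$, the averages below converge:
\begin{align*}
\Omega&=\lim\ \avNT{\textstyle\sum_{s=1}^T\E[w_{it}w_{is}']},\\
b^1&=-\tfrac12\lim\ \avNT{\E[l^{(3)}_{it}\dot x_{it}]\,f_{0t}'A_i^{-1}Q_iA_i^{-1}f_{0t}},\\
b^2&=\lim\ \avNT{\textstyle\sum_{s=1}^T\E[l^{(2)}_{it}l^{(1)}_{is}\dot x_{it}]\,f_{0t}'A_i^{-1}f_{0s}},\\
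d^1&=-\lim\ \avNT{\E[l^{(2)}_{it}\dot x_{it}e_{it}']\,\Upsilon_0'\lambda_{0i}},\\
d^2_j&=\lim\ \avNT{\tr\{\E[e_{it}e_{it}']\,\Upsilon_0'(D_{t,j}-\tfrac12G_{t,j})\Upsilon_0\}},\qquad j=1,\dots,k.
\end{align*}
\end{ass}

\begin{thm}[Chen and Zhang]
Let Assumptions 1 to 5 hold, and put $b=b^1+b^2$ and $d=d^1+(d^2_1,\dots,d^2_k)'$. Then
\begin{equation}\label{eq:bahadur}
\Delta(\hat\beta-\beta_0)=-\avNT{w_{it}}+\frac bT+\frac dN+o_P(T^{-1}),
\end{equation}
and
\[
\sqrt{NT}(\hat\beta-\beta_0)\overset{d}{\to}
\mathcal N\big(\kappa\Delta^{-1}b+\kappa^{-1}\Delta^{-1}d,\ \Delta^{-1}\Omega\Delta^{-1}\big).
\]
\end{thm}

The remarks below compare these hypotheses with those printed in CZ.

\begin{rem}
Three conditions are written in the form that the proof in CZ uses, although their statement leaves it implicit. The loadings are uniformly interior in 4(ii), as needed for the first order conditions to hold for all $i$ at once in their equation (A.4). The inverses in 4(vii) are uniformly bounded, as in their (A.7) and (A.15). The bounds in 4(iv) cover line segments and the points $\lambda'\hat f_t$, as in the mean value arguments of their Lemma 4.
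\end{rem}

\begin{rem}
The other differences weaken the hypotheses. We omit the rates and the variance bound in their Assumption 2, and the envelope may depend on $y_{it}$. CZ impose 4(iii) for each $t$. That implies the averaged version, but it cannot hold when $r\ge2$, since $\lambda$ can move orthogonally to $\tilde f_{0t}$. They also call $\Delta$ positive definite, whereas a limit of Hessians at a maximum has the opposite sign; we use only invertibility.
\end{rem}

\begin{rem}
Our $q$ is their $2p+\gamma$, where $p>1$ and $\gamma>0$. The last step of their Lemma 8 bounds the variance of a quadratic form in the scores, which involves fourth moments. The proof below works for every $q>2$. It uses the likelihood structure only through the fact that $(\beta_0,c_{0,it})$ maximizes $\bar l_{it}$, so it also covers the extremum estimators of their Remark 3.
\end{rem}

\section{Conclusion}

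Theorem 1 follows from a second order expansion of the orthogonal score. The terms in the loading error give the $1/T$ bias, the terms in the factor error give the $1/N$ bias and the extra variance, and the mixed term is negligible. The results of CZ on average partial effects and on estimating the biases and variances are not revisited here.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem 1}

Assumptions 1 to 5 hold throughout. By decreasing $q$ we may take $2<q\le4$. The symbol $\lesssim$ hides constants that do not depend on $i,t,N,T$. We write $\|v_i\|_N^2=\avN{\|v_i\|^2}$ and $\|v_t\|_T^2=\avT{\|v_t\|^2}$. Recall that $N$ and $T$ are of the same order.

Besides the Lindeberg central limit theorem, we use two textbook facts.
\begin{itemize}
\item \textit{Covariance inequality} (\citealp{davydov}; \citealp[Theorem A.5 and Corollary A.2]{hallheyde}). If the $\sigma$-fields generated by $X$ and $Y$ have strong mixing coefficient $\alpha_0$, and $2<\nu\le\infty$, then
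\begin{equation}\label{eq:cov}
|\Cov(X,Y)|\le8\,\alpha_0^{1-2/\nu}\|X\|_{L^\nu}\|Y\|_{L^\nu}.
\end{equation}
\item \textit{Weak law.} If $V_1,\dots,V_N$ are independent for each $N$ and the whole triangular array is uniformly integrable, then $\avN{V_i-\E V_i}=o_P(1)$. (Truncate at a fixed level and apply Chebyshev's inequality.)
\end{itemize}

Call an array $\xi_{it}$ \textit{regular} if $\xi_{it}$ is a nonrandom function of $(y_{it},x_{it})$, possibly depending on $i,t,N,T$, and $\E\|\xi_{it}\|^q\lesssim1$. Call it \textit{centered} if $\E\xi_{it}=0$ for all $i,t$. For example, $e_{it}=x_{it}-\E x_{it}$ is regular and centered. The first two lemmas are stated for scalars and are applied to vectors and matrices entry by entry.

\begin{lemma}
Let $\xi_{it}$ be regular and centered, and let $\bar\xi_t=\avN{\xi_{it}}$.\\
(i) The families $\{T\avT{\xi_{it}}^2\}$ and $\{N\bar\xi_t^{\,2}\}$ are uniformly integrable.\\
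(ii) $\max_i|\avT{\xi_{it}}|+\max_t|\bar\xi_t|=o_P(1)$.\\
(iii) $\|\avT{\xi_{it}}\|_N+\|\bar\xi_t\|_T=O_P(T^{-1/2})$ and $\avNT{\xi_{it}}=O_P(T^{-1})$.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_n$ be a row or a column of the array. In either case it obeys the mixing bound of Assumption 4(i). Put $Z=n^{-1/2}\sum_tX_t$. For $K\ge1$, let $Y_t$ be $X_t1\{|X_t|\le K\}$ minus its mean, and put $Z_K=n^{-1/2}\sum_tY_t$. The constants below do not depend on $K$.

Fix $\nu\in(2,q)$. Since $\|X_t-Y_t\|_{L^\nu}\lesssim K^{1-q/\nu}$, summing \eqref{eq:cov} gives $\E(Z-Z_K)^2\lesssim K^{2-2q/\nu}$. For $t_1\le t_2\le t_3\le t_4$, splitting off either the first or the last factor in \eqref{eq:cov} with exponent $\infty$ gives
\[
|\E[Y_{t_1}Y_{t_2}Y_{t_3}Y_{t_4}]|\lesssim K^4\min(\alpha^{t_2-t_1},\alpha^{t_4-t_3})\le K^4\alpha^{(t_2-t_1)/2}\alpha^{(t_4-t_3)/2}.
\]
Summing gives $\E Z_K^4\lesssim K^4$. Hence, for every event $S$,
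\[
\E[Z^21_S]\lesssim K^{2-2q/\nu}+K^2P(S)^{1/2}.
\]
Thus $\E Z^2\lesssim1$, and choosing $K$ large and then $P(S)$ small proves (i).

By (i), $P(|Z|>\epsilon\sqrt n)\le\E[Z^21\{|Z|>\epsilon\sqrt n\}]/(\epsilon^2n)=o(1/n)$, uniformly over the $N+T\lesssim n$ rows and columns. A union bound gives (ii). Part (iii) follows from $\E Z^2\lesssim1$, independence across $i$, and Markov's inequality.
\end{proof}

Applying part (ii) to $M_{it}-\E M_{it}$ shows that
\begin{equation}\label{eq:M}
\max_i\avT{M_{it}}+\max_t\avN{M_{it}}=O_P(1).
\end{equation}

\begin{lemma}
Let $\xi_{it}$ and $\zeta_{it}$ be regular, with cross-sectional averages $\bar\xi_t$ and $\bar\zeta_t$, and let $\zeta_{it}$ be centered.\\
(i) $\|\avT{\xi_{it}\bar\zeta_t}\|_N=o_P(T^{-1/2})$.\\
(ii) If $\xi_{it}$ is also centered, then $N\avT{\bar\xi_t\bar\zeta_t}=\avNT{\E[\xi_{it}\zeta_{it}]}+o_P(1)$.
\end{lemma}

\begin{proof}
Put $U_{im}=\avT{\xi_{it}\zeta_{mt}}$. Then $\E|U_{ii}|^{q/2}\lesssim1$. For $m\ne i$, independence and \eqref{eq:cov} give
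\[
\E U_{im}^2=\frac1{T^2}\sum_{t,s}\E[\xi_{it}\xi_{is}]\,\Cov(\zeta_{mt},\zeta_{ms})\lesssim\frac1T.
\]

(i) We have $N\avT{\xi_{it}\bar\zeta_t}=U_{ii}+\sum_{m\ne i}U_{im}$. The terms of the last sum are orthogonal because $\zeta_{mt}$ is centered, so its second moment is $\lesssim N/T\lesssim1$. Since $1<q/2\le2$,
\[
\|U_{ii}\|_N\le N^{-1/2}\Big(\sum_i|U_{ii}|^{q/2}\Big)^{2/q}=O_P(N^{2/q-1/2})=o_P(N^{1/2}).
\]
Adding the two parts and dividing by $N$ proves the claim.

(ii) We have $N\avT{\bar\xi_t\bar\zeta_t}=\avN{U_{ii}}+N^{-1}\sum_i\sum_{m\ne i}U_{im}$. The weak law applies to the first term. In the second, $\E[U_{im}U_{i'm'}]=0$ unless $\{i,m\}=\{i',m'\}$, because otherwise some individual contributes exactly one centered factor. Its second moment is therefore $\lesssim1/T$.
\end{proof}

Let $\hat H=\hat\Psi'\bar\Gamma$ and $\hat\Upsilon=\hat H^{-1}\hat\Psi'$. We measure the three estimation errors by
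\[
\hat\delta=\hat\beta-\beta_0,\qquad \hat a_i=\hat H'\hat\lambda_i-\lambda_{0i},\qquad \hat u_t=\hat\Upsilon\bar e_t .
\]
When $\hat H$ is invertible, $\hat f_t=\hat H(f_{0t}+\hat u_t)$ and $\hat\lambda_i'\hat f_t=(\lambda_{0i}+\hat a_i)'(f_{0t}+\hat u_t)$.

\begin{lemma}[Consistency]
$\hat H\overset p\to H_0$, $\hat\Upsilon\overset p\to\Upsilon_0$, $\max_i\|\hat\lambda_i-\tilde\lambda_{0i}\|=o_P(1)$, and
\[
\rho:=\|\hat\delta\|+\max_i\|\hat a_i\|+\max_t\|\hat u_t\|=o_P(1).
\]
\end{lemma}

\begin{proof}
Lemma 1(ii) gives $\max_t\|\bar e_t\|=o_P(1)$, so $\avT{\bar x_t\bar x_t'}\overset p\to\Gamma_0\Sigma_{f_0}\Gamma_0'$. Eigenvectors of simple eigenvalues are continuous in the matrix, so $\hat\Psi\overset p\to\Psi_0$. This proves the claims on $\hat H$, $\hat\Upsilon$ and $\hat u_t$, and shows that $\max_t\|\hat f_t-\tilde f_{0t}\|=o_P(1)$.

Let $\mathcal L_i(\beta,\lambda)=\avT{l_{it}(\beta,\lambda'\hat f_t)}$ and $\bar{\mathcal L}_i(\beta,\lambda)=\avT{\bar l_{it}(\beta,\lambda'\tilde f_{0t})}$. The function $l_{it}$ has Lipschitz constant $\lesssim M_{it}$. By \eqref{eq:M}, replacing $\hat f_t$ by $\tilde f_{0t}$ changes $\mathcal L_i-\bar{\mathcal L}_i$ by $o_P(1)$, and moving $(\beta,\lambda)$ to the nearest point of a finite $\epsilon$-net changes it by $\epsilon\,O_P(1)$, both uniformly. Applying Lemma 1(ii) at the points of the net and letting $\epsilon\downarrow0$ gives
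\[
\omega:=\max_i\sup_{\mathcal B\times\mathcal A}|\mathcal L_i-\bar{\mathcal L}_i|=o_P(1).
\]

Put $g_i=\bar{\mathcal L}_i(\beta_0,\tilde\lambda_{0i})-\bar{\mathcal L}_i(\hat\beta,\hat\lambda_i)$. The definition of the estimator gives $\avN{g_i}\le2\omega$. If $\|\hat\delta\|\ge\epsilon$, then every $g_i\ge\eta(\epsilon)$ by Assumption 4(iii). Hence $\hat\delta=o_P(1)$. Next, $\mathcal L_i(\hat\beta,\hat\lambda_i)\ge\mathcal L_i(\hat\beta,\tilde\lambda_{0i})$ for each $i$, so $\max_ig_i\lesssim\omega+\|\hat\delta\|=o_P(1)$. Assumption 4(iii) now gives $\max_i\|\hat\lambda_i-\tilde\lambda_{0i}\|=o_P(1)$. Finally, $\hat a_i=\hat H'\hat\lambda_i-H_0'\tilde\lambda_{0i}$ and $\mathcal A$ is bounded, so $\max_i\|\hat a_i\|=o_P(1)$.
\end{proof}

The entries of $\hat\Upsilon$ are $O_P(1)$ and factor out of all averages. Lemmas 1(iii) and 2(i) therefore give, for every regular array of $r\times r$ matrices $\Xi_{it}$,
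\begin{equation}\label{eq:u}
\|\hat u_t\|_T=O_P(T^{-1/2}),\qquad \|\avT{\Xi_{it}\hat u_t}\|_N=o_P(T^{-1/2}).
\end{equation}

We now set up the estimating equations. Define
\begin{align*}
s_{it}(\delta,a,u)&=l^{(1)}_{it}\big(\beta_0+\delta,\ (\lambda_{0i}+a)'(f_{0t}+u)\big),\\
\chi_{it}(\delta,a,u)&=s_{it}(\delta,a,u)\,(f_{0t}+u),\\
\phi_{it}(\delta,a,u)&=s_{it}(\delta,a,u)\,x_{it}-\Pi_i\chi_{it}(\delta,a,u)=s_{it}(\delta,a,u)\,(\dot x_{it}-\Pi_iu).
\end{align*}
Note that $\lambda_{0i}$, $f_{0t}$ and $\Pi_i$ are bounded. On a fixed small ball around the origin, consider any partial derivative of $\chi_{it}$ or $\phi_{it}$ of total order at most three and of order at most two in $\delta$. It is a finite sum of products of a bounded factor, one $l^{(j)}_{it}(\beta,c)$ with $j\le4$, and at most three entries of $x_{it}$. By Assumption 4(iv), it is $\lesssim M_{it}$. Superscripts will denote these derivatives at the origin, which are thus regular arrays.

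By Lemma 3, with probability tending to one $\hat H$ is invertible, all the points $(\hat\delta,\hat a_i,\hat u_t)$ lie in this ball, and $\hat\beta$ and all the $\hat\lambda_i$ are interior. We work on this event, where the first order conditions give
\begin{equation}\label{eq:foc}
\avT{\chi_{it}(\hat\delta,\hat a_i,\hat u_t)}=0\ \text{ for all }i,\qquad
\avNT{\phi_{it}(\hat\delta,\hat a_i,\hat u_t)}=0.
\end{equation}
In the population,
\begin{equation}\label{eq:pop}
\E[l^{(1)}_{it}]=0,\qquad \E[l^{(1)}_{it}x_{it}]=0,\qquad \avT{\E[l^{(2)}_{it}\dot x_{it}]f_{0t}'}=B_i-\Pi_iA_i=0.
\end{equation}
The first two identities hold because $(\beta_0,c_{0,it})$ is an interior maximizer of $\bar l_{it}$, by the information inequality, and the envelope allows differentiation under the expectation.

\begin{lemma}
Let $a_i^*=-A_i^{-1}\avT{l^{(1)}_{it}f_{0t}}$. Then $\|a_i^*\|_N=O_P(T^{-1/2})$ and
\[
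\|\hat a_i-a_i^*\|_N\le o_P(T^{-1/2})+O_P(1)\|\hat\delta\|.
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma 1(iii). A first order expansion of the first equation in \eqref{eq:foc} gives
\[
-A_i(\hat a_i-a_i^*)=\big(\avT{l^{(2)}_{it}f_{0t}f_{0t}'}-A_i\big)\hat a_i+\avT{\chi^u_{it}\hat u_t}+\avT{r_{it}},
\]
where $\|r_{it}\|\lesssim M_{it}(\|\hat\delta\|+\rho\|\hat a_i\|+\rho\|\hat u_t\|)$. The matrix in parentheses is $o_P(1)$ uniformly in $i$, by Lemma 1(ii). The Cauchy--Schwarz inequality gives $\big\|\avT{M_{it}\|\hat u_t\|}\big\|_N\le\avNT{M_{it}^2}^{1/2}\|\hat u_t\|_T$. Hence \eqref{eq:M}, \eqref{eq:u} and Assumption 4(vii) yield
\[
\|\hat a_i-a_i^*\|_N\le o_P(1)\|\hat a_i\|_N+o_P(T^{-1/2})+O_P(1)\|\hat\delta\|.
\]
Insert $\|\hat a_i\|_N\le\|\hat a_i-a_i^*\|_N+\|a_i^*\|_N$ and move $o_P(1)\|\hat a_i-a_i^*\|_N$ to the left.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
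Write $X\approx Y$ if $\|X-Y\|\le o_P(1)(T^{-1}+\|\hat\delta\|)$. By Lemma 4 and \eqref{eq:u},
\begin{equation}\label{eq:size}
\|\hat a_i\|_N+\|\hat u_t\|_T\le O_P(1)(T^{-1/2}+\|\hat\delta\|),
\quad\text{so}\quad o_P(1)\big(\|\hat a_i\|_N^2+\|\hat u_t\|_T^2\big)\approx0.
\end{equation}
Fix $j\le k$, and from now on let $\phi_{it}$ denote the $j$th coordinate. Its derivatives at the origin include
\begin{gather*}
\phi^\delta_{it}=l^{(2)}_{it}\dot x_{it,j}x_{it},\qquad
\phi^a_{it}=l^{(2)}_{it}\dot x_{it,j}f_{0t},\qquad
\phi^u_{it}=l^{(2)}_{it}\dot x_{it,j}\lambda_{0i}-l^{(1)}_{it}\pi_{i,j},\\
\phi^{aa}_{it}=l^{(3)}_{it}\dot x_{it,j}f_{0t}f_{0t}',\qquad
\phi^{uu}_{it}=l^{(3)}_{it}\dot x_{it,j}\lambda_{0i}\lambda_{0i}'-l^{(2)}_{it}(\lambda_{0i}\pi_{i,j}'+\pi_{i,j}\lambda_{0i}').
\end{gather*}
Apply the mean value theorem to $\phi_{it}(\hat\delta,\hat a_i,\hat u_t)$ in $\delta$, and then expand $\phi_{it}(0,\hat a_i,\hat u_t)$ to second order. With all derivatives evaluated at the origin, the remainder is $\lesssim\rho M_{it}(\|\hat\delta\|+\|\hat a_i\|^2+\|\hat u_t\|^2)$. Its average is $\approx0$ by \eqref{eq:M} and \eqref{eq:size}. The second equation in \eqref{eq:foc} becomes
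\begin{equation}\label{eq:main}
\begin{split}
0\approx{}&\avNT{l^{(1)}_{it}\dot x_{it,j}}+\hat\delta'\avNT{\phi^\delta_{it}}+\avNT{\hat a_i'\phi^{au}_{it}\hat u_t}\\
&+\underbrace{\avNT{\hat a_i'\phi^a_{it}+\tfrac12\hat a_i'\phi^{aa}_{it}\hat a_i}}_{I}
+\underbrace{\avNT{\hat u_t'\phi^u_{it}+\tfrac12\hat u_t'\phi^{uu}_{it}\hat u_t}}_{II}.
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 1: the Hessian and the mixed term.}
Since $x_{it}=\dot x_{it}+\Pi_if_{0t}$, Lemma 1(iii) and the last identity in \eqref{eq:pop} give $\avNT{l^{(2)}_{it}\dot x_{it}x_{it}'}\overset p\to\Delta$. So $\hat\delta'\avNT{\phi^\delta_{it}}\approx(\Delta\hat\delta)_j$. By \eqref{eq:u} and \eqref{eq:size},
\[
|\avNT{\hat a_i'\phi^{au}_{it}\hat u_t}|\le\|\hat a_i\|_N\,\|\avT{\phi^{au}_{it}\hat u_t}\|_N\approx0.
\]

\medskip\noindent\textbf{Step 2: the loadings.}
Let $v_i=\avT{\phi^a_{it}}$ and $R_i=\avT{\E\phi^{aa}_{it}}$. By \eqref{eq:pop}, $v_i=\avT{\phi^a_{it}-\E\phi^a_{it}}$, so $\|v_i\|_N=O_P(T^{-1/2})$. Lemma 1(ii) and \eqref{eq:size} allow us to replace $\avT{\phi^{aa}_{it}}$ in $I$ by the bounded matrix $R_i$. Replacing $\hat a_i$ by $a_i^*$ then causes an error
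\[
\lesssim\|\hat a_i-a_i^*\|_N\big(\|v_i\|_N+\|\hat a_i\|_N+\|a_i^*\|_N\big)\approx0,
\]
by Lemma 4. Thus $I\approx T^{-1}\avN{V_i}$, where $V_i=T(v_i'a_i^*+\tfrac12a_i^{*\prime}R_ia_i^*)$. The $V_i$ are independent. They are uniformly integrable by Lemma 1(i), because $|V_i|\lesssim T\|v_i\|^2+T\|a_i^*\|^2$. Their means are
\[
\E V_i=-\frac1T\sum_{t,s}\E[l^{(2)}_{it}l^{(1)}_{is}\dot x_{it,j}]\,f_{0t}'A_i^{-1}f_{0s}+\tfrac12\tr(R_iA_i^{-1}Q_iA_i^{-1}),
\]
so $\avN{\E V_i}\to-b^2_j-b^1_j$. The weak law gives $I\approx-b_j/T$.

\medskip\noindent\textbf{Step 3: the factors.}
By \eqref{eq:pop}, $\avN{\E\phi^u_{it}}'$ is the $j$th row $C_{t,j}$ of $C_t$. Let $\xi_{it}=\phi^u_{it}-\E\phi^u_{it}$ and
\[
S_t=\avN{\E\phi^{uu}_{it}}=G_{t,j}-D_{t,j}-D_{t,j}'.
\]
Both $C_t$ and $S_t$ are bounded. Lemma 1(ii) and \eqref{eq:size} allow us to replace $\avN{\phi^{uu}_{it}}$ by $S_t$, so
\[
II\approx\avT{C_{t,j}\hat\Upsilon\bar e_t+\bar\xi_t'\hat\Upsilon\bar e_t+\tfrac12\bar e_t'\hat\Upsilon'S_t\hat\Upsilon\bar e_t}.
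\]
This is a polynomial in the entries of $\hat\Upsilon$. Its coefficients are $O_P(T^{-1})$ by Lemma 1(iii) and the Cauchy--Schwarz inequality, so we may replace $\hat\Upsilon$ by $\Upsilon_0$. In terms of the centered regular array $\zeta_{it}=\xi_{it}+\tfrac12S_t\Upsilon_0e_{it}$, Lemma 2(ii) then gives
\[
II-\avNT{C_{t,j}\Upsilon_0e_{it}}\approx\avT{\bar\zeta_t'\Upsilon_0\bar e_t}\approx N^{-1}\avNT{\E[\zeta_{it}'\Upsilon_0e_{it}]}.
\]
Since $\E[l^{(1)}_{it}e_{it}]=0$ by \eqref{eq:pop},
\[
\E[\zeta_{it}'\Upsilon_0e_{it}]=\E[l^{(2)}_{it}\dot x_{it,j}e_{it}']\Upsilon_0'\lambda_{0i}
+\tr\{\E[e_{it}e_{it}']\Upsilon_0'(\tfrac12G_{t,j}-D_{t,j})\Upsilon_0\},
\]
whose average tends to $-d^1_j-d^2_j$. Hence $II\approx\avNT{C_{t,j}\Upsilon_0e_{it}}-d_j/N$.

\medskip\noindent\textbf{Step 4: conclusion.}
Substituting Steps 1 to 3 into \eqref{eq:main} for each $j$ gives
\[
\Delta\hat\delta\approx-\avNT{w_{it}}+\frac bT+\frac dN.
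\]
The array $w_{it}$ is regular, and it is centered by \eqref{eq:pop}, so the right side is $O_P(T^{-1})$. As $\Delta$ is invertible, $\|\hat\delta\|\le O_P(T^{-1})+o_P(1)\|\hat\delta\|$. Hence $\hat\delta=O_P(T^{-1})$, and the last display is \eqref{eq:bahadur}.

Finally, $\sqrt{NT}\avNT{w_{it}}=N^{-1/2}\sum_i\sqrt T\avT{w_{it}}$ is a normalized sum of independent centered vectors, and its covariance matrix tends to $\Omega$. The squared norms $T\|\avT{w_{it}}\|^2$ are uniformly integrable by Lemma 1(i), which gives the Lindeberg condition. So the sum converges in distribution to $\mathcal N(0,\Omega)$. Multiplying \eqref{eq:bahadur} by $\sqrt{NT}\Delta^{-1}$ and using $\sqrt{N/T}\to\kappa$ completes the proof.
\end{proof}

\end{document}
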